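# Wasserstein Projections onto Moment Constraints Converge at Parametric Rates, Uniformly in the Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A black-box model can be stress-tested by projecting its data, in Wasserstein distance, onto the distributions that satisfy $k$ moment constraints. We sharpen the projection theorem of Laurindo Monteiro and Loubes (2026) behind this method. We first give an exact form of it, valid for every continuous constraint function and every feasible target. We then prove that every projection of a sample of size $n$ is the image of that sample under a single population map, up to an average error $C\sqrt{k/n}$. This holds for densities bounded above and below on a John domain, and $C$ depends neither on the constraint function nor on the target. For densities that are only bounded above, the rate is $(k/n)^{1/4}$. Both rates are minimax optimal in $n$, and neither exponent of $k$ can be lowered in all dimensions.

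## 1 Introduction

A stress test asks how a model responds when some statistics of its input are set to new values. Laurindo Monteiro and Loubes (2026) replace the data distribution $Q$ by the nearest distribution $P$, in the distance $W_2$, such that $\int\Phi\,dP=t$. Their main theorem describes the solution as the push-forward of $Q$ by a map indexed by a Lagrange multiplier. They also state that the solution is weakly continuous in $Q$, without a rate.

In practice the projection is applied to a sample. The auditor needs to know whether the perturbed points reflect the population or the particular sample. The usual theory of M-estimation gives an asymptotic answer when the multiplier is unique and the dual problem has an invertible Hessian. These conditions are hard to check when $\Phi$ involves a black-box score, and they can fail under extreme stress. General stability estimates for optimal transport avoid them, but give rates of the form $n^{-c/d}$.

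We show that neither these conditions nor the dimension-dependent exponent is needed.

**Contributions.** Theorem 1 is an exact and quantitative projection theorem. It also repairs the "only if" part of the original statement, which can fail in two ways. Our main result is Theorem 3. It bounds the distance between the projected sample and the population projection map, with explicit constants, no logarithmic factor, and no assumption on $\Phi$ beyond continuity. Theorem 4 gives the corresponding minimax lower bounds. Theorem 5 gives the optimal Hölder exponent under arbitrary perturbations of $Q$.

## 2 Related work

**Projection onto moment constraints.** Duality for targets in the interior of the moment set is due to Blanchet, Kang and Murthy (2019); see also Gao and Kleywegt (2023). We reach the boundary by facial reduction (Borwein and Wolkowicz, 1981). Blanchet, Kang and Murthy obtain the limit law of the empirical projection distance when $Q$ already satisfies the constraint. Lin, Blanchet, Glynn and Nguyen (2024) give higher-order expansions under this hypothesis and under local alternatives, for $C^3$ constraints, interior targets and nondegenerate covariances. In a stress test, $Q$ violates the constraint by a fixed amount and the object of interest is the perturbed data. We know of no earlier rate for this problem that is uniform over the constraints.

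**Stability of optimal transport.** Carlier, Delalande and Mérigot (2025) prove $\frac13$-Hölder stability of the push-forward by a *fixed* transport map. Mérigot (2026) and Ford (2026) bound the distance from a plan to the optimal one by its excess cost, and Wang and Wang (2026) do so by regularizing the potential. Our Lemma 9 is a weighted version of these bounds. It uses heat regularization, as in Remark 11 of Wang and Wang. Variance inequalities like our Lemma 10 are due to Delalande and Mérigot (2023) on convex domains and to Letrouit and Mérigot (2024) on John domains. We give a short proof of the one-sided form that we need. Stability of projections has been studied for the convex order (Alfonsi and Jourdain, 2025) and for sets that are convex along generalized geodesics (Di Marino, Farinelli and Naldi, 2026). Moment constraints do not have this convexity in general.

**Fast statistical rates.** For semi-discrete transport, which is a special case of our problem, Pooladian, Divol and Niles-Weed (2023) obtain dimension-free rates with constants that depend on the target measure. The volume comparison in our Lemma 11 comes from the analysis of exponential weights (Blum and Kalai, 1999; Hazan, Agarwal and Kale, 2007). We combine it with localization (Catoni, 2007) and the central condition (van Erven et al., 2015). Logarithm-free rates are known for exp-concave Lipschitz losses (Puchkin and Zhivotovskiy, 2023). Our dual losses are not exp-concave, and they have no Lipschitz bound in the multiplier that is uniform in $\Phi$.

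## 3 Methodology

Let $\Omega\subset\mathbb R^d$ be compact with diameter $R>0$, and let $\Phi:\Omega\to\mathbb R^k$ be continuous. Fix $t\in K=\operatorname{conv}\Phi(\Omega)$. This is exactly the condition for
$$D=\Big\{P\in\mathcal P(\Omega):\int\Phi\,dP=t\Big\}$$
to be nonempty. For $Q\in\mathcal P(\Omega)$, the projection problem is
$$V(Q)=\min_{P\in D}W_2^2(Q,P).\tag{P}$$
A plan $\gamma(dy,dx)$ is *admissible* for $Q$ if its first marginal is $Q$ and its second marginal lies in $D$. It is *optimal* if also $\int\|x-y\|^2d\gamma=V(Q)$. The solutions of (P) are the second marginals of optimal plans.

Let $F$ be the face of $K$ that contains $t$ in its relative interior. Put $\Omega_t=\Phi^{-1}(F)$ and $E=\operatorname{span}(F-t)$. When $t$ is interior to $K$, we have $\Omega_t=\Omega$ and $E=\mathbb R^k$. For $\lambda\in\mathbb R^k$, $y\in\mathbb R^d$ and $x\in\Omega_t$, define
$$u_\lambda(y)=\min_{z\in\Omega_t}\big\{\|z-y\|^2-\lambda^\top(\Phi(z)-t)\big\},$$
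$$s_\lambda(y,x)=\|x-y\|^2-\lambda^\top(\Phi(x)-t)-u_\lambda(y)\ \ge 0.$$
Let $\Gamma_\lambda(y)$ be the set of minimizers, and write $T_\lambda(y)$ for the minimizer when it is unique. Only the component of $\lambda$ in $E$ matters.

We use two conditions, both on $Q$ alone.

**(A)** $Q$ has a density at most $M$ and is concentrated on a bounded set $A$ of finite perimeter. We put $S=M\operatorname{Per}(A)$. One may always take for $A$ a ball of radius $R$.

**(B)** $Q$ is concentrated on an open set $U\subset\Omega$, on which its density lies between $m>0$ and $M$. With $\delta(y)=\operatorname{dist}(y,\mathbb R^d\setminus U)$, every locally Lipschitz $g:\mathbb R^d\to\mathbb R$ satisfies
$$\min_{c\in\mathbb R}\int_U|g-c|\,dy\le C_U\int_U\delta^{1/2}\|\nabla g\|\,dy.\tag{1}$$
We then fix any number
$$\kappa\ge\max\Big\{R^2,\ 32\pi\frac Mm R\,C_U\big(C_U+\sqrt R\big)\Big\}.$$

Condition (B) implies (A). Inequality (1) holds on every bounded John domain, and so on convex bodies and connected Lipschitz domains. On these domains it holds even with $\delta$ in place of $\delta^{1/2}$ (Boas and Straube, 1988; Hurri-Syrjänen, 1994; Drelichman and Durán, 2008).

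**Notation.** The points $Z_1,\dots,Z_n$ are i.i.d. with law $Q$, and $Q_n$ is their empirical measure. We write $\gamma_n$ for any measurably chosen optimal plan for $Q_n$, and $P_n^*$ for its second marginal. The total variation of the gradient of a function $\tau$ is $|D\tau|$.

## 4 Theoretical analysis

All proofs are in Appendix A.

### 4.1 Projection theorem

**Theorem 1.** *Let $Q\in\mathcal P(\Omega)$.*

1. *We have $V(Q)=\max_{\lambda\in E}\int u_\lambda\,dQ$. For any maximizer $\lambda^*$, an admissible plan is optimal if and only if it is concentrated on $\{x\in\Gamma_{\lambda^*}(y)\}$. Conversely, an admissible plan concentrated on $\{x\in\Gamma_\lambda(y)\}$ for some $\lambda$ is optimal.*

2. *If $Q$ is absolutely continuous, then $T=T_{\lambda^*}$ is defined $Q$-a.e., the unique optimal plan is $\gamma^*=(\mathrm{id},T)_\#Q$, and the unique solution of (P) is $P^*=T_\#Q$.*

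3. *Under (A), every admissible plan $\gamma$ satisfies*
$$\int\|x-T(y)\|\,d\gamma\le\sqrt{2\pi RS}\,\Big(\int\|x-y\|^2d\gamma-V(Q)\Big)^{1/2}.\tag{2}$$

**Remark 2.** Theorem 1 of Laurindo Monteiro and Loubes (2026) states that every solution has the form $(T_\lambda)_\#Q$, without the restriction to $\Omega_t$. Both of our changes are necessary.

* *Mass may split.* Take $\Omega=[0,1]$, $Q=\delta_0$, $\Phi(x)=x^4$ and $t=\frac12$. Since $x^2\ge x^4$, with equality only at $0$ and $1$, the unique solution is $\frac12(\delta_0+\delta_1)$. It is not a push-forward of $Q$.
* *An unrestricted multiplier may not exist.* Take $Q$ uniform on $\Omega=[-1,1]$, $\Phi(x)=x^2$ and $t=0$. The solution is $\delta_0$. For $y\ne0$, however, $0$ never minimizes $(x-y)^2-\lambda x^2$ over $\Omega$.

### 4.2 Consistency

We can now state the main result. It applies with either of the following choices of $(\varepsilon_n,\eta)$.

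| Assumption | $\varepsilon_n$ | $\eta$ |
|---|---|---|
| any $Q\in\mathcal P(\Omega)$ | $3R^2\sqrt{k/n}$ | $R^{-2}\sqrt{k/n}$ |
| $Q$ satisfies (B) | $3\kappa\,k/n$ | $1/(2\kappa)$ |

Let $\hat\lambda$ be the mean of the probability density on $E$ proportional to $\exp\big(\eta\sum_{i=1}^n u_\lambda(Z_i)\big)$. If $E=\{0\}$, put $\hat\lambda=0$.

**Theorem 3 (Projection theorem for samples).** *For all $n,k\ge1$, every continuous $\Phi:\Omega\to\mathbb R^k$ and every $t\in K$,*
$$0\le\mathbb E\,V(Q_n)-V(Q)\le\varepsilon_n.\tag{3}$$
*If (A) holds, put $e_n=\sqrt{2\pi RS\,\varepsilon_n}$. Then*
$$\mathbb E\int\|x-T(y)\|\,d\gamma_n\le e_n,\tag{4}$$
$$\mathbb E\int\|T_{\hat\lambda}-T\|\,dQ\le2e_n.\tag{5}$$
*Thus $e_n=C\sqrt{k/n}$ under (B) and $e_n=C(k/n)^{1/4}$ under (A), with $C$ independent of $\Phi$, $t$, $k$ and $n$.*

When $\gamma_n$ sends each $Z_i$ to a single point $Z_i^*$, inequality (4) reads
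$$\mathbb E\,\frac1n\sum_{i=1}^n\|Z_i^*-T(Z_i)\|\le e_n.$$
Inequality (5) gives a rule for perturbing new data. The multipliers need not be unique, and we make no claim that they converge.

**Theorem 4 (Lower bounds).** *For each $d$ there is $c_d>0$ with the following property. Let $k=N^d\le n$, with $N\ge1$ an integer. In each of the two cases below, there are $\Phi$, $t$ and a finite family of laws $Q$ such that every estimator $\hat T$ based on $Z_1,\dots,Z_n$ satisfies*
$$\max_Q\ \mathbb E\int\|\hat T-T\|\,dQ\ \ge\ c_d\,k^{-1/d}(k/n)^{\alpha}.$$

1. *$\alpha=\frac12$, where $\Omega=[0,1]^d$ and the densities lie between $(2/3)^d$ and $2^d$.*
2. *$\alpha=\frac14$, where $\Omega$ is a compact subset of a unit cube and the densities are at most $10^d$.*

*In the second case with $k=1$, there is also a $1$-Lipschitz $f$ such that every estimator of $\int f\,dP^*$ has worst-case expected error at least $c_d\,n^{-1/4}$.*

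So a single constraint on a disconnected support can already force the slower rate. Letting $d$ grow shows that the exponents of $k$ in Theorem 3 are the smallest ones valid in every dimension.

For perturbations that do not come from sampling, we have the following deterministic bound.

**Theorem 5 (Stability).** *Assume (A). Let $Q'\in\mathcal P(\Omega)$ be arbitrary, and let $P'$ be any solution of (P) for $Q'$. For $1\le p,q<\infty$,*
$$W_q(P^*,P')\le R\,\big(4\pi S\,W_p(Q,Q')\big)^{\frac{p}{q(p+1)}}.$$
*The exponent is optimal, already for $d=k=1$. For $p=q=2$ it equals $\frac13$.*

### 4.3 Examples

**Example 6 (Linear case).** Let $\Omega=[-2,2]^d$, let $Q$ be uniform on $[-1,1]^d$, and take $\Phi(x)=(x_1,\dots,x_k)$ and $t=0$. Then $T=\mathrm{id}$, and the empirical projection subtracts the sample mean from the first $k$ coordinates. The bias in (3) equals $k/(3n)$, and the left side of (4) is of order $\sqrt{k/n}$.

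**Example 7 (Discrete targets).** Let $\nu=\sum_{j\le k}t_j\delta_{x_j}$, with distinct $x_j\in\Omega$. Choose continuous $\Phi_j\ge0$ with $\Phi_j(x_j)=1$ and with $\sum_j\Phi_j\le1$, equality holding only at the atoms. Then $D=\{\nu\}$, and $T$ is the optimal transport map from $Q$ to $\nu$. The bounds of Theorem 3 hold however close the atoms are and however small their weights are.

## 5 Explaining models via Wasserstein projection

A stress test reports the average output $\int f\,dP_n^*$ of a model $f$ as $t$ varies. The following bounds are the same for every $t\in K$.

**Corollary 8.** *Assume (A), and let $e_n$ be as in Theorem 3. If $f$ is $L$-Lipschitz on $\Omega$, then*
$$\mathbb E\Big|\int f\,dP_n^*-\int f\,dP^*\Big|\le L\Big(e_n+\frac R{2\sqrt n}\Big).$$
*If $B\subset\mathbb R^d$ is a Borel decision region with $P^*(\operatorname{dist}(x,\partial B)\le h)\le c\,h$ for all $h>0$, then*
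$$\mathbb E\,|P_n^*(B)-P^*(B)|\le2\sqrt{c\,e_n}+\frac1{2\sqrt n}.$$

Together with the last assertion of Theorem 4, the first bound shows that under (A) alone the rate $n^{-1/4}$ in (4) cannot be improved. By (2), neither can the rate $n^{-1/2}$ in (3).

## 6 Conclusion

**Discussion.** Projecting a sample onto $k$ moment constraints has the statistical cost of estimating $k$ parameters. The shape of the constraints and the severity of the stress do not enter the bounds. The geometry of the data does, and it separates the rate $n^{-1/2}$ from the rate $n^{-1/4}$.

**Limitations.** In fixed dimension, our upper and lower bounds differ by a factor $k^{1/d}$. The constants $S$ and $\kappa$ depend on the dimension, and the fast version of $\hat\lambda$ requires a known value of $\kappa$. The guarantees are statistical: computing $T_\lambda$ may require solving a nonconvex problem.

**Future work.** It remains to find the exact dependence on $k$ in fixed dimension, and to treat data with both continuous and categorical features.

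## Appendix A. Proofs and additional results

### A.1 A weighted coercivity estimate

After a translation we may assume that $0\in\Omega$. Define
$$\psi_\lambda(y)=\|y\|^2-u_\lambda(y)=\max_{x\in\Omega_t}\big\{2x^\top y-\|x\|^2+\lambda^\top(\Phi(x)-t)\big\}.$$
This function is convex in $(\lambda,y)$ and $2R$-Lipschitz in $y$. For $x\in\Omega_t$ and $y,z\in\mathbb R^d$, the definitions give
$$\psi_\lambda(z)\ge\psi_\lambda(y)+2x^\top(z-y)-s_\lambda(y,x).\tag{6}$$
Hence $2\Gamma_\lambda(y)\subset\partial\psi_\lambda(y)$. At every point where $\psi_\lambda$ is differentiable, and so Lebesgue-a.e., $T_\lambda$ is defined and $\nabla\psi_\lambda=2T_\lambda$.

**Lemma 9.** *Fix $\lambda$. Let $\tau\ge0$ be a bounded Borel function on $\mathbb R^d$ with compact support and bounded variation. There is a function $b\ge0$ with $\int b\,dy\le R\,|D\tau|$ such that, for a.e. $y$ and all $x\in\Omega_t$,*
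$$\sqrt{\tau(y)}\,\|x-T_\lambda(y)\|\le\sqrt{\pi/2}\,\big(s_\lambda(y,x)+b(y)\big).\tag{7}$$
*Consequently, under (A), every plan $\gamma$ on $\Omega\times\Omega_t$ with first marginal $Q$ satisfies*
$$\int\|x-T_\lambda(y)\|\,d\gamma\le\Big(2\pi RS\int s_\lambda\,d\gamma\Big)^{1/2}.\tag{8}$$

*Proof.* Write $\psi=\psi_\lambda$, and let $\xi$ be a standard Gaussian vector. Put $\psi^\sigma(y)=\mathbb E\,\psi(y+\sqrt\sigma\,\xi)$ and $b(y)=\psi^{\tau(y)}(y)-\psi(y)\ge0$.

Let $y$ be a point of differentiability, and set $v=2x-\nabla\psi(y)$ and $z=y+\sqrt{\tau(y)}\,\xi$. By (6),
$$\sqrt{\tau(y)}\,v^\top\xi\le s_\lambda(y,x)+\big[\psi(z)-\psi(y)-\nabla\psi(y)^\top(z-y)\big].$$
The right side is nonnegative, so it also bounds the positive part of the left side. Taking expectations and using $\mathbb E(v^\top\xi)_+=\|v\|/\sqrt{2\pi}$ gives (7).

For $\sigma>0$, the function $\psi^\sigma$ is smooth, convex and $2R$-Lipschitz, and $\partial_\sigma\psi^\sigma=\frac12\Delta\psi^\sigma\ge0$. By Tonelli's theorem, the Gauss–Green formula and the coarea formula,
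$$\int b\,dy=\frac12\int_0^\infty\!\!\int_{\{\tau>\sigma\}}\Delta\psi^\sigma\,dy\,d\sigma\le R\int_0^\infty\operatorname{Per}(\{\tau>\sigma\})\,d\sigma=R\,|D\tau|.$$

For (8), take $\tau=h^2\mathbf 1_A$, so that $\int b\,dQ\le RSh^2$. Then (7) gives
$$\int\|x-T_\lambda(y)\|\,d\gamma\le\sqrt{\pi/2}\,\Big(\frac1h\int s_\lambda\,d\gamma+RSh\Big).$$
Optimize over $h>0$. ∎

### A.2 Proof of Theorem 1

We first show that every $P\in D$ is concentrated on $\Omega_t$. Put $K_0=K$. If $t$ is not in the relative interior of $K_j$, choose a hyperplane that supports $K_j$ at $t$ and does not contain $K_j$. Let $K_{j+1}$ be its intersection with $K_j$. If $\Phi\in K_j$ holds $P$-a.s., then $\int\Phi\,dP=t$ forces $\Phi\in K_{j+1}$ $P$-a.s. The dimension drops at each step, so the process ends at $F$.

It follows that, for every admissible $\gamma$ and every $\lambda$,
$$\int\|x-y\|^2d\gamma=\int u_\lambda\,dQ+\int s_\lambda\,d\gamma.\tag{9}$$

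Since $F$ is a face, $F=\operatorname{conv}\Phi(\Omega_t)$. Since $t$ lies in its relative interior, there are $c,C>0$ with
$$\psi_\lambda(y)\ge c\|\lambda\|-C\qquad(\lambda\in E,\ y\in\Omega).\tag{10}$$
So the convex function $\Psi(\lambda)=\int\psi_\lambda\,dQ$ attains its minimum on $E$. Let $\lambda^*$ be any minimizer, that is, any maximizer of $\int u_\lambda\,dQ$.

Let $\mathcal C\subset E$ be the set of vectors $\int(\Phi(x)-t)\,d\gamma$, where $\gamma$ has first marginal $Q$ and is concentrated on the compact set $\{(y,x)\in\Omega\times\Omega_t:s_{\lambda^*}(y,x)=0\}$. The set $\mathcal C$ is compact and convex. By measurable selection, its support function at $v\in E$ is
$$\int\max_{x\in\Gamma_{\lambda^*}(y)}v^\top(\Phi(x)-t)\,dQ(y).$$
By Danskin's formula and dominated convergence, this is the directional derivative $\Psi'(\lambda^*;v)$, which is nonnegative. Hence $0\in\mathcal C$. In other words, some admissible plan has $\int s_{\lambda^*}d\gamma=0$.

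Part 1 now follows from (9) and $s_\lambda\ge0$. Part 2 follows because $\Gamma_{\lambda^*}(y)$ is a singleton for a.e. $y$. Part 3 is (8) with $\lambda=\lambda^*$, combined with (9). ∎

### A.3 Proof of Theorem 3

Fix a maximizer $\lambda^*$ for $Q$. For $\lambda\in E$, define
$$\ell_\lambda=\psi_{\lambda^*+\lambda}-\psi_{\lambda^*},\qquad H(\lambda)=\int\ell_\lambda\,dQ,\qquad H_n(\lambda)=\int\ell_\lambda\,dQ_n.$$
The functions $H$ and $H_n$ are convex and vanish at $0$, and $H\ge0$. By (10), both grow at least linearly.

The gradient $\nabla\ell_\lambda=2(T_{\lambda^*+\lambda}-T_{\lambda^*})$ has norm at most $2R$ Lebesgue-a.e. Therefore
$$\sup_\Omega\ell_\lambda-\inf_\Omega\ell_\lambda\le2R^2\qquad\text{for every }\lambda.\tag{11}$$
Applying (9) to an optimal plan $\gamma^*$ for $Q$ gives
$$H(\lambda)=\int s_{\lambda^*+\lambda}\,d\gamma^*.\tag{12}$$

The sets $\Omega_t$ and $E$ do not depend on $Q$. So Theorem 1, applied to $Q_n$, gives
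$$G_n:=V(Q_n)-\int u_{\lambda^*}\,dQ_n=-\min_EH_n\ge0,\qquad\mathbb E\,G_n=\mathbb E\,V(Q_n)-V(Q).\tag{13}$$

**Lemma 10.** *Under (B), $\operatorname{Var}_Q(\ell_\lambda)\le\kappa H(\lambda)$ for all $\lambda\in E$.*

*Proof.* Let $g=\ell_\lambda-c$, where $c$ is a median of $\ell_\lambda$ for Lebesgue measure on $U$. Put
$$I=\int_U\delta^{1/2}|g|\,\|\nabla g\|\,dy<\infty.$$
The function $g|g|$ has median zero, and the minimum in (1) is attained at a median. Hence
$$\int_Ug^2\,dy\le2C_UI.\tag{14}$$

For $\theta>0$, let $\tau=\theta^2g^2\delta$. This function is Lipschitz and vanishes outside $U$. Since $\|\nabla\delta\|\le1$ and $\delta\le R$, inequality (14) gives
$$|D\tau|\le\theta^2\int_U\big(g^2+2\delta|g|\,\|\nabla g\|\big)dy\le2\theta^2\big(C_U+\sqrt R\big)I.$$

Apply (7) with the multiplier $\lambda^*+\lambda$ and with $x=T(y)$, and note that $\|\nabla g\|=2\|T_{\lambda^*+\lambda}-T\|$. By (12), $\int_Us_{\lambda^*+\lambda}(y,T(y))\,dy\le H(\lambda)/m$. Integrating over $U$ therefore gives
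$$\theta I\le\sqrt{2\pi}\,\Big(\frac{H(\lambda)}m+2R\theta^2\big(C_U+\sqrt R\big)I\Big).$$
Choose $\theta^{-1}=4\sqrt{2\pi}\,R(C_U+\sqrt R)$. The term in $I$ on the right then equals $\theta I/2$, so
$$I\le16\pi R\big(C_U+\sqrt R\big)H(\lambda)/m.$$
Finally, $\operatorname{Var}_Q(\ell_\lambda)\le M\int_Ug^2\,dy\le2MC_UI\le\kappa H(\lambda)$. ∎

The next lemma turns an exponential bound for each fixed $\lambda$ into a bound on the minimum. It uses convexity in place of a covering argument, which is why $\Phi$ does not appear in the constants.

**Lemma 11.** *Suppose that $\eta>0$ and $\beta\ge0$ satisfy*
$$\log\int e^{-\eta\ell_\lambda}dQ\le-\frac\eta2H(\lambda)+\beta\qquad\text{for all }\lambda\in E.\tag{15}$$
*Put $\varepsilon=\dfrac{2k\log2}{\eta n}+\dfrac{2\beta}\eta$. Then $\mathbb E\,G_n\le\varepsilon$ and $\mathbb E\,H(\hat\lambda-\lambda^*)\le4\varepsilon$.*

*Proof.* Let $r=\dim E\le k$. The case $r=0$ is trivial, so assume $r\ge1$. Put $a=\eta n$, and for $w>0$ let
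$$L(w)=\log\int_Ee^{-wH}d\lambda.$$
This is finite by (10). By (11) we have $|H_n-H|\le2R^2$, so all the expectations below exist.

Independence and (15) give $\mathbb E\,e^{-aH_n(\lambda)}\le e^{n\beta-aH(\lambda)/2}$. By Jensen's inequality and Tonelli's theorem,
$$\mathbb E\log\int_Ee^{-aH_n+wH}d\lambda\le n\beta+L(a/2-w)\qquad(0\le w<a/2).\tag{16}$$
In the other direction, let $\mu_w$ be the probability measure on $E$ proportional to $e^{-wH}d\lambda$. Jensen's inequality gives
$$\log\int_Ee^{-wH_n}d\lambda\ge L(w)-w\int(H_n-H)\,d\mu_w.$$
The last integral has mean zero, so
$$\mathbb E\log\int_Ee^{-wH_n}d\lambda\ge L(w).\tag{17}$$

Let $\lambda_n$ minimize $H_n$. Convexity gives $H_n\big(\frac{\lambda_n+\zeta}2\big)\le-\frac12G_n+\frac12H_n(\zeta)$. The change of variables $\lambda=(\lambda_n+\zeta)/2$ then yields
$$\int_Ee^{-aH_n(\lambda)}d\lambda\ge2^{-r}e^{aG_n/2}\int_Ee^{-aH_n(\zeta)/2}d\zeta.$$
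Take logarithms and expectations. Apply (16) with $w=0$ on the left and (17) with $w=a/2$ on the right:
$$n\beta+L(a/2)\ge-r\log2+\frac a2\,\mathbb E\,G_n+L(a/2).$$
The terms $L(a/2)$ cancel, and $\mathbb E\,G_n\le\varepsilon$.

For the second claim, $\hat\lambda-\lambda^*$ is the mean of the probability measure $\rho_n$ on $E$ proportional to $e^{-aH_n}d\lambda$. Jensen's inequality, used twice, gives
$$\frac a4H(\hat\lambda-\lambda^*)\le\log\int e^{aH/4}d\rho_n=\log\int_Ee^{-aH_n+aH/4}d\lambda-\log\int_Ee^{-aH_n}d\lambda.$$
By (16) and (17), the expectation of the right side is at most $n\beta+L(a/4)-L(a)$. Since $H(\lambda/4)\le H(\lambda)/4$, a change of variables gives $L(a/4)\le L(a)+r\log4$. Hence
$$\mathbb E\,H(\hat\lambda-\lambda^*)\le\frac{4(n\beta+r\log4)}a\le4\varepsilon.\qquad∎$$

*Proof of (3).* For arbitrary $Q$, Hoeffding's lemma and (11) give
$$\log\int e^{-\eta\ell_\lambda}dQ\le-\eta H(\lambda)+\eta^2R^4/2.$$
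Since $H\ge0$, condition (15) holds with $\beta=\eta^2R^4/2$. For $\eta=R^{-2}\sqrt{k/n}$, we get
$$\varepsilon=(2\log2+1)R^2\sqrt{k/n}\le\varepsilon_n.$$

Under (B), take $\eta=1/(2\kappa)$. Then $\eta|\ell_\lambda-H(\lambda)|\le1$ on $\Omega$, by (11) and $\kappa\ge R^2$. The inequality $e^v\le1+v+v^2$ for $|v|\le1$ and Lemma 10 give
$$\log\int e^{-\eta\ell_\lambda}dQ\le-\eta H(\lambda)+\eta^2\kappa H(\lambda)=-\frac\eta2H(\lambda).$$
So (15) holds with $\beta=0$, and $\varepsilon=4(\log2)\kappa k/n\le\varepsilon_n$.

In both cases, (3) follows from (13) and Lemma 11.

*Proof of (4).* The mean plan $\bar\gamma=\mathbb E\,\gamma_n$ has first marginal $Q$, and its second marginal lies in $D$. It is therefore admissible for $Q$, with cost $\mathbb E\,V(Q_n)$. Apply (2) to $\bar\gamma$ and use (3).

*Proof of (5).* Apply (8) with $\lambda=\hat\lambda$ and $\gamma=\gamma^*$. By (12),
$$\int\|T-T_{\hat\lambda}\|\,dQ\le\big(2\pi RS\,H(\hat\lambda-\lambda^*)\big)^{1/2}.$$
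Take expectations, and use Jensen's inequality and Lemma 11. ∎

### A.4 Proof of Theorem 4

We use the standard argument of Assouad. Let the laws be indexed by $\{0,1\}^k$, and suppose that the following hold.

* The loss is at least $\sum_j\mathsf d_j(\hat T,T)$, where $\mathsf d_j$ is a fixed multiple of the Lebesgue $L^1$ distance on the $j$th cell.
* On that cell, $T$ depends only on the $j$th bit, and its two values are at $\mathsf d_j$-distance at least $\Delta/k$.
* Laws that differ in one bit have $\chi^2$-divergence at most $1/(2n)$.

The $n$-fold products of two such laws are within total variation $\frac12\sqrt{e^{1/2}-1}<\frac12$. By the triangle inequality, the average risk in $\mathsf d_j$ is then at least $\Delta/(4k)$. Summing over $j$ shows that the maximal risk is at least $\Delta/4$.

In both constructions, $j$ ranges over $\{0,\dots,N-1\}^d$. We identify $T$ by finding $\lambda$ such that $T(y)$ minimizes $\|x-y\|^2-\lambda^\top\Phi(x)$ over $\Omega$ and $T_\#Q\in D$. This suffices by Theorem 1. We work with cells of size of order one and dilate at the end, since dilations commute with the projection.

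**Case 1.** Fix a smooth function $\varphi\not\equiv0$, compactly supported in $(0,1)^d$, with $\|D^2\varphi\|_{\rm op}\le1$. Let $\Omega=[0,N]^d$ and $\Phi_j=\varphi(\cdot-j)$. Let $P_0$ be uniform on $\Omega$, and put $t=\int\Phi\,dP_0$.

For $\lambda\in\{0,h\}^k$ with $0<h\le1$, define
$$J_\lambda=\mathrm{id}-\tfrac12\nabla(\lambda^\top\Phi),\qquad Q_\lambda=(J_\lambda)_\#P_0.$$
The Jacobian of $J_\lambda$ is symmetric, with eigenvalues in $[\frac12,\frac32]$, and $J_\lambda$ is the identity near the boundary of each unit cell. So it maps each cell diffeomorphically onto itself. The function $\|x-y\|^2-\lambda^\top\Phi(x)$ is strictly convex in $x$, with minimizer $J_\lambda^{-1}(y)$. Since $J_\lambda^{-1}$ pushes $Q_\lambda$ to $P_0\in D$, we have $T=J_\lambda^{-1}$.

The density of $Q_\lambda$ lies between $(2/3)^d/k$ and $2^d/k$. On cell $j$ it equals $(1+O_d(\lambda_j))/k$. Neighbouring laws thus have $\chi^2$-divergence $O_d(h^2/k)$, which is at most $1/(2n)$ for $h=c\sqrt{k/n}$ with $c=c(d)$ small enough. By a change of variables,
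$$\int_{\text{cell }j}\|T-\mathrm{id}\|\,dy\ge2^{-d-1}\lambda_j\int\|\nabla\varphi\|\,dy.$$
So we may take $\Delta=c'h$, with $c'=c'(d)>0$. Dilating by $1/N=k^{-1/d}$ proves the claim.

**Case 2.** Put $h=\frac1{64}\sqrt{k/n}$ and $\epsilon=2\sqrt h\le\frac14$. Let $\Omega$ be the union of the translates by $10j$ of the two boxes
$$B_-=[-2,2]\times[0,1]^{d-1},\qquad B_+=[4,5]\times[0,1]^{d-1}.$$
In the local coordinates of the $j$th copy, set $\Phi_j=\epsilon x_1-\frac12$ on $B_-$ and $\Phi_j=\frac12$ on $B_+$. Set $\Phi_j=0$ on all other copies, and take $t=0$.

For $\theta\in\{0,h\}^k$, let $Q_\theta$ put mass $(\frac12+\theta_j)/k$ uniformly on the $j$th copy of $B_0=[-1,1]\times[0,1]^{d-1}$. Let it put mass $(\frac12-\theta_j)/k$ uniformly on the $j$th copy of $B_+$. Define
$$\lambda_j=\frac{2\theta_j}{(\frac12+\theta_j)\epsilon^2}\in[0,1].$$

We have $|\lambda^\top\Phi|\le1$ on $\Omega$, and distinct boxes are at distance at least $2$. For $y$ in the support of $Q_\theta$, the objective $\|x-y\|^2-\lambda^\top\Phi(x)$ is thus at most $1$ at $x=y$ and at least $3$ on every other box. So the minimizer lies in the box containing $y$. It equals $y$ on $B_+$, and it equals $y+\sigma_je_1$ on $B_0$, where
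$$\sigma_j=\frac{\lambda_j\epsilon}2=\frac{\theta_j}{(\frac12+\theta_j)\epsilon}\le\frac18.$$
The $j$th moment of the push-forward is $k^{-1}\big[(\frac12+\theta_j)\epsilon\sigma_j-\theta_j\big]=0$. This identifies $T$.

Neighbouring laws have $\chi^2$-divergence $4h^2/k\le1/(2n)$. The $j$th copy of $B_0$ has mass at least $1/(2k)$, and the two values of $\sigma_j$ differ by $\sqrt h/(1+2h)$. So we may take $\Delta=\sqrt h/3$. Dilating by $1/(10N)$ places $\Omega$ in a unit cube, leaves the densities at most $10^d$, and proves the claim.

For $k=1$, let $f=x_1$ on $B_-$ and $f=0$ on $B_+$, before dilation. This function is $1$-Lipschitz on $\Omega$. The value of $\int f\,dP^*=(\frac12+\theta)\sigma$ is $0$ for $\theta=0$ and $\sqrt h/2$ for $\theta=h$. The same two-point bound, followed by the dilation, gives the last assertion. ∎

### A.5 Proof of Theorem 5

Let $(Y,Y')$ be a $W_p$-optimal coupling of $Q$ and $Q'$. Put $X=T(Y)$, and glue on $X'\sim P'$ so that the law of $(Y',X')$ is an optimal plan for $Q'$. The law of $(Y',X)$ is admissible for $Q'$, so $\mathbb E\|X-Y'\|^2\ge\mathbb E\|X'-Y'\|^2$. Therefore
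$$\begin{aligned}\mathbb E\|X'-Y\|^2-V(Q)&\le\mathbb E\big[\|X'-Y\|^2-\|X-Y\|^2+\|X-Y'\|^2-\|X'-Y'\|^2\big]\\&=2\,\mathbb E\,(X-X')^\top(Y-Y').\end{aligned}$$

Put $e=\mathbb E\|X-X'\|$. The law of $(Y,X')$ is admissible for $Q$. By (2), Hölder's inequality and $\|X-X'\|\le R$,
$$e^2\le4\pi RS\,R^{1/p}e^{1-1/p}\,W_p(Q,Q').$$
Hence $e\le R\,(4\pi S\,W_p(Q,Q'))^{p/(p+1)}$. The bound follows from $W_q^q(P^*,P')\le R^{q-1}e$.

For optimality, we adapt Example 1.4 of Carlier, Delalande and Mérigot (2025). Take $Q$ uniform on $\Omega=[-1,1]$, $\Phi(x)=x^2$ and $t=1$. Then $D=\mathcal P(\{-1,1\})$, and the projection of an absolutely continuous law is its push-forward by the sign function. Obtain $Q'$ from $Q$ by reflecting the mass of $(0,h)$ about the origin. Then $W_p(Q,Q')\le2h^{1+1/p}$, while $W_q(P^*,P')=2(h/2)^{1/q}$. Letting $h\to0$ rules out any larger exponent. ∎

### A.6 Proof of Corollary 8

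For bounded Borel $f$,
$$\int f\,dP_n^*-\int f\,dP^*=\int\big(f(x)-f(T(y))\big)\,d\gamma_n+\int f\circ T\,d(Q_n-Q).$$
The second term has expected absolute value at most $(\sup_\Omega f-\inf_\Omega f)/(2\sqrt n)$. If $f$ is $L$-Lipschitz, the first term has expected absolute value at most $Le_n$, by (4).

Now let $f=\mathbf 1_B$. If $f(x)\ne f(T(y))$, then for each $h>0$ either $\operatorname{dist}(T(y),\partial B)\le h$ or $\|x-T(y)\|>h$. By (4) and Markov's inequality, the first term has expected absolute value at most $ch+e_n/h$. Optimize over $h$. ∎
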